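# Exponential Lower Bounds for Imitative Distributed Population Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed population dynamics allocate a resource over a network while keeping every iterate feasible. Their discrete-time theory treats the replicator and Smith protocols alike and leaves the convergence rate open. We show that the two can be exponentially far apart already for the potential $-\frac12\|\mathbf x-\mathbf a\|^2$ with a feasible target $\mathbf a\in[1,R]^n$. Fix $R>1$, a degree bound $d\ge2$, and an imitative protocol, that is, one whose rate factor is locally Lipschitz and vanishes exactly when the destination is empty. With small step sizes, every connected graph of maximum degree at most $d$ carries an instance whose convergence time is at least exponential in the diameter. The initial masses are bounded above and below independently of the graph. The Smith dynamics need only polynomial time. The replicator dynamics converge to the optimum on all these graphs, from all interior states, if and only if $R\le1+2/\sqrt{d-1}$. Strictly below this threshold, their lower bound is tight up to the constant in the exponent on paths and rings. For leader-follower formation with polynomial total mass, it is tight in the same sense on every such graph.

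**Keywords—** Distributed optimization; Population dynamics; Replicator dynamics; Convergence time; Lower bounds.

## 1 Introduction

In distributed population dynamics, the strategies of a population game [10] are the nodes of a graph, and mass moves along links toward higher fitness [3]. Mass is conserved and stays non-negative, which makes these dynamics useful for resource allocation. Martinez-Piazuelo, Diaz-Garcia, Quijano, and Giraldo [7] introduced a discrete-time family containing the distributed replicator and Smith dynamics. They state one convergence theorem for this family, apply it to quadratic allocation and to robot formations, and ask for the convergence rate.

When all strategies are linked, relative entropy gives global rates for the replicator dynamics with concave potentials (see, e.g., [8]). Much less is known on sparse graphs. Interior equilibria are locally stable under the conditions of [3]. The mass of a node may vanish [9], and Bansode et al. [2] observed that this can disconnect the network. Their convergence condition concerns the trajectory rather than the problem data. Mandal and Tallapragada [6] study the additional local equilibria that a graph can create, but the games considered here have none. Exponential lower bounds are known for gradient descent [4] and for multiplicative weights in potential games [1]. Both use non-concave potentials. We know of no earlier exponential lower bound for distributed population dynamics. Our potential is separable and strongly concave, with condition number one.

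The paper makes four contributions, all for quadratic games with targets in $[1,R]$, maximum degree at most $d$, and the step sizes specified in Section 2. First, every imitative protocol has worst-case convergence time $e^{\Omega(D)}$ on every graph of diameter $D$, while protocols with a continuous positive rate factor take polynomial time. Second, the replicator dynamics are globally convergent on this class exactly when $R\le1+2/\sqrt{d-1}$. In particular, the convergence theorem of the preprint [7] fails as stated. Third, strictly below this threshold, we prove matching exponential upper bounds for allocation on paths and rings, and for formation with polynomial total mass on every graph. Fourth, from the uniform initial allocation, the replicator dynamics take polynomial time if $R<2$ and can take exponential time if $R>2$.

We use two existing ideas. Under multiplicative updates, a strategy that has been declining for time $t$ needs time of order $t$ to recover. This effect is familiar from heteroclinic cycles [5] and drives the lower bound of [1]. Our first upper bound also counts geometrically growing waiting periods, as [1] does. Our second uses a weighted sum of logarithms, in the manner of average Lyapunov functions [5].

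Section 2 describes the model, Section 3 states the main results, Section 4 gives two examples, and Section 5 lists open questions. Proofs are collected in the appendices.

## 2 Distributed Population Dynamics: Imitative and Direct Protocols

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n\ge2$ nodes, and write $i\sim j$ for adjacency.

*Standing Assumption 1:* The graph is simple, undirected, and connected. It has unit weights and maximum degree at most $d$, where $d\ge2$.

We denote its diameter by $D$ and its algebraic connectivity by $\lambda_2$. Recall that $\lambda_2\ge1/(nD)$ and $n\le d^{D+1}$.

Node $i$ has mass $x_i$ and fitness $f_i$, and the total mass is $m$. Agents move from $i$ to a neighbor $j$ at rate $\phi(x_i,x_j,f_i,f_j)\max(f_j-f_i,0)$, where $\phi:\mathbb R_{\ge0}^2\times\mathbb R^2\to\mathbb R_{\ge0}$. The dynamics of [7] are

$$x_i[k+1]=x_i[k]+\epsilon\sum_{j\sim i}\theta_{ij}(f_i-f_j). \tag{1}$$

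Here $\theta_{ij}=\theta_{ji}=x_i\phi(x_i,x_j,f_i,f_j)$, where the endpoints are ordered so that $f_i\le f_j$, with ties broken arbitrarily. All terms on the right are evaluated at step $k$.

*Definition 1:* A protocol is *imitative* if $\phi$ is locally Lipschitz and vanishes exactly when $x_j=0$. It is *direct* if $\phi$ is continuous and everywhere positive.

The replicator protocol $\phi=x_j$ is imitative, with $\theta_{ij}=x_ix_j$. The Smith protocol $\phi=1$ is direct. We study two games with targets $a_i\in[1,R]$.

- In the *allocation game*, $f_i=a_i-x_i$ and $m=\sum_i a_i$. After a common shift of the targets and a change of units, this is problem (13) of [7] with an interior solution. Its unique Nash equilibrium is $\mathbf a$.
- In the *formation game*, a leader $\ell$ has $f_\ell=0$, and each follower has $f_i=a_i-x_i$. Up to a common shift of the fitnesses, this is one coordinate of [7, Section 4.3] with a stationary leader. We consider this game only under the replicator protocol.

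*Standing Assumption 2:* Every node other than the leader has $b\le x_i[0]\le B$, where $0<b\le1$ and $B\ge R+1$. We put $X=B+R$. In the formation game, $m\ge nX$.

Let $\mathcal K=[0,X]^2\times[-X,X]^2$. Choose $\bar\phi\ge1$ such that, on $\mathcal K$, we have $\phi\le\bar\phi x_j/X$ in the imitative case and $\phi\le\bar\phi$ in the direct case. Put $\Gamma=dX\bar\phi$. For the replicator protocol we take $\bar\phi=X$, so that $\Gamma=dX^2$.

*Standing Assumption 3:* The step size satisfies $0<\epsilon\le1/(2\Gamma)$ in the allocation game and $0<\epsilon\le1/(2dXm)$ in the formation game.

Write $\mathbf u=-\mathbf f$ for the error, $t_k=\epsilon k$ for the elapsed time, and

$$E=\|\mathbf u[0]\|^2\le nX^2,\qquad Q[k]=\sum_{\{i,j\}\in\mathcal E}\theta_{ij}(u_i-u_j)^2 .$$

The *convergence time* is

$$T=\inf\{t_k:\|\mathbf u[k]\|_\infty\le1/2\},$$

which may be infinite. The corresponding number of iterations is $T/\epsilon\ge T$.

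*Lemma 1:* For a direct or imitative protocol, $\max_i u_i$ is non-increasing and $\min_i u_i$ is non-decreasing. At every step, $|u_i-u_j|\le X$, the leader (if present) has $1\le x_\ell\le m$, and all other nodes have $0<x_i\le X$. Moreover,

$$\|\mathbf u[k+1]\|^2\le\|\mathbf u[k]\|^2-\epsilon Q[k],\qquad\text{so}\qquad\sum_k\epsilon Q[k]\le E. \tag{2}$$

*Proof:* Appendix A.1. ■

Direct protocols satisfy a spectral bound of the kind known for Laplacian gradient methods [11]. It serves as our benchmark.

*Proposition 1:* In the allocation game, a direct protocol with $\underline\phi=\min_{\mathcal K}\phi$ satisfies

$$\|\mathbf u[k]\|^2\le\left(1-\frac{\epsilon\underline\phi\lambda_2}{8R^2}\right)^kE.$$

Hence $T=O(\lambda_2^{-1}\log n)=O(nD\log n)$ for fixed $\phi,R,B$.

*Proof:* Appendix A.2. ■

## 3 Analysis of the Convergence Time

### 3.1 Lower Bound Analysis

Our instances place nodes with small targets beside underfilled nodes with large targets. The latter drain the former, which then conduct almost no mass. When the surplus reaches a drained node, that node needs a recovery time proportional to the time already elapsed. Meanwhile, the next one continues to drain.

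*Definition 2:* A *barrier* is a set $\mathcal S\subsetneq\mathcal V$ partitioned into *gates*, with $a_i=1$, and *basins*, with $a_i=R$, such that every gate has a neighboring basin. It contains neither the leader nor a neighbor of the leader. The *depth* of a node is the least number of gates on a path from $\mathcal V\setminus\mathcal S$ to that node, including the node itself.

*Lemma 2:* Let $\phi$ be imitative and $0<\beta\le\min\{1,R-1\}/4$. There are constants $\sigma\in(0,\beta]$, $\tau>0$, and $\mu>1$, depending only on $\phi,d,R,B,\beta$, with the following property. Suppose that at step $k_0$ every gate of a barrier has mass at most $\sigma$, and every basin has mass in $[2\beta,R-1-2\beta]$. Then each basin $i$ of depth $h\ge1$ satisfies

$$u_i[k]\le-1\qquad\text{whenever}\qquad0\le t_k-t_{k_0}\le\tau\mu^{h-1}.$$

If such a basin exists, then $T>\tau\mu^{h-1}$.

*Proof:* Appendix A.3. ■

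The mass $\sigma$ does not depend on the depth. The dynamics themselves produce the extremely small masses that cause the delay.

***Theorem 1:*** Fix an imitative protocol, $d\ge2$, $R>1$, and $B\ge R+1$. There are $b,c>0$ such that every connected graph with maximum degree at most $d$ and diameter $D\ge4$ has an allocation game with $\mathbf a\in\{1,R\}^n$ and $\mathbf x[0]\in[b,B]^n$ for which

$$T\ge c\,e^{cD}.$$

The same instance works for every $\epsilon\le1/(2\Gamma)$.

*Proof:* Appendix A.4. ■

*Remark 1:* The bound survives tuning of the weights and the step size. It holds for arbitrary time-varying symmetric link weights in $[\underline w,1]$, with $b$ and $c$ also depending on $\underline w>0$. The number of iterations is also $e^{\Omega(D)}$ for any larger fixed step size that keeps $x_i>0$ and $u_i\le B$ at all nodes. Both extensions are checked in Appendix A.4.

### 3.2 Global Convergence Analysis

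Theorem 1 allows $T=\infty$. We next determine when the replicator dynamics are guaranteed to converge. They can be written as

$$x_i[k+1]=x_i[k](1+\epsilon g_i),\qquad g_i=\sum_{j\sim i}x_j(u_j-u_i).$$

The deciding question is whether one well-supplied neighbor can refill a nearly empty node while $d-1$ others drain it. Define

$$R_d=1+\frac2{\sqrt{d-1}}.$$

*Lemma 3:* Let $\nu\ge0$ satisfy $4(1+\nu)^2>(d-1)(R-1)^2$. There are $\eta\in(0,1/4]$ and $\gamma\in(0,1]$, depending only on $d,R,\nu$, such that in either game $g_i\ge\gamma$ whenever $x_i\le\eta$ and some $j\sim i$ has $u_j\ge\nu-\eta$.

*Proof:* Appendix A.5. ■

***Theorem 2:*** Consider the replicator dynamics in the allocation game.

1. If $R\le R_d$, then $\mathbf x[k]\to\mathbf a$ under the standing assumptions. Since $b$ and $B$ may be chosen freely, this covers every interior initial state.
2. If $R<R_d$, there is $C=C(d,R,b,B)$ such that $T\le Cn\,e^{CE}$. In particular, $T\le e^{O(n)}$.
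3. If $R>R_d$, then for every sufficiently large $n$ there are a tree of maximum degree $d$, targets in $\{1,R\}^n$, and a nonempty relatively open set of interior initial states from which one mass tends to zero, for every $\epsilon\le1/(2\Gamma)$.

*Proof:* Appendix A.6. ■

On paths and rings we have $R_2=3$ and $D=\Theta(n)$. Theorems 1 and 2 and Proposition 1 therefore give the following separation.

*Corollary 1:* Fix $1<R<3$, $B\ge R+1$, and a sufficiently small $b$. On paths and rings, the replicator dynamics converge in every allocation game, and their worst-case convergence time is $e^{\Theta(n)}$. That of the Smith dynamics is $O(n^2\log n)$.

*Remark 2:* Theorem 2 of [7] asserts convergence to a global Nash equilibrium from every interior state. For an interior equilibrium, it assumes a connected graph, a smooth concave potential, positivity of $\phi$ in the interior, and a step-size bound. For our games and the replicator protocol, that bound implies $\epsilon<4/m^2\le4/n^2$, which is at most $1/(2\Gamma)$ for large $n$. Statement 3 thus gives counterexamples for all the step sizes allowed there. The proof in [7] shows that the potential strictly increases, but this does not exclude a suboptimal limit on the boundary.

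### 3.3 Leader-Follower Analysis

A leader is a permanent source of mass. In its presence, the diameter determines the worst case on every graph.

***Theorem 3:*** Fix $d\ge2$, $1<R<R_d$, $B\ge R+1$, and a sufficiently small $b$. There are $c,C>0$ such that the replicator dynamics satisfy the following, for every connected graph of maximum degree at most $d$, every choice of leader, and every $m\ge nX$.

1. Every formation game and initial state meeting the standing assumptions have $T\le m^2e^{CD}$.
2. If $D\ge6$, some such game and initial state have $T\ge ce^{cD}$.

Consequently, if $m$ is at most polynomial in $n$, the worst-case convergence time is $e^{\Theta(D)}$.

*Proof:* Appendix A.7. ■

## 4 Illustrative Examples

### 4.1 Resource Allocation from the Uniform State

The allocation experiment in [7] starts from $x_i[0]=m/n$. This choice protects the replicator dynamics only when the targets are close to each other.

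***Theorem 4:*** Consider the replicator dynamics in the allocation game, started from the uniform state.

1. If $R<2$, then $\|\mathbf u[k]\|^2\le(1-\epsilon(2-R)^2\lambda_2)^kE$ on every connected graph.
2. If $R>2$, there is $c=c(R,B)>0$ such that every sufficiently long path has targets in $\{1,R\}^n$ with $T\ge e^{cn}$, for every $\epsilon\le1/(2\Gamma)$.

*Proof:* Appendix A.8. ■

For $2<R<3$, the instances in statement 2 converge by Theorem 2, and they take time $e^{\Theta(n)}$.

### 4.2 Formation of a Chain of Robots

The constants in Lemma 2 are conservative. The next example shows that the slowdown is visible at moderate sizes.

*Proposition 2:* Consider the formation game on the path $\ell,1,2,\dots,2N+1$. Odd followers start at $0.5$ and have target $2.9$. Even followers start at $0.04$ and have target $1$. Then the replicator dynamics satisfy

$$\tfrac14(3/2)^{N-1}<T<\infty .$$

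*Proof:* Appendix A.9. ■

With 101 followers, this gives $T>10^8$. For comparison, the grounded Laplacian of this chain has least eigenvalue at least $101^{-2}$, and $\|\mathbf u[0]\|<19$. Linear consensus ($\theta_{ij}=1$) with the same step size therefore has $T<4\cdot10^4$.

## 5 Concluding Remarks and Future Work

No convergence bound polynomial in the network size can cover the whole protocol family of [7], even on its quadratic examples and even where global convergence holds. For allocation games with an interior optimum, direct protocols admit a spectral rate, while imitative protocols can be exponentially slow.

We have not proved an upper bound $e^{O(D)}$ for the allocation game on general graphs. Below the threshold, its worst case lies between $e^{\Omega(D)}$ and $e^{O(n)}$. The difficulty is that the surplus may move, whereas a leader stays fixed. The best constants in the exponents also remain open, as do the convergence times at $R=R_d$ and, from the uniform state, at $R=2$.

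## A Appendices

We use the elementary bounds $\log(1+z)\ge-2|z|$ for $|z|\le1/2$, $\log(1+z)\ge z/2$ for $0\le z\le1$, and

$$\sum_{k\ge0}\epsilon e^{-\alpha t_k}\le\epsilon+1/\alpha\qquad(\alpha>0). \tag{3}$$

### A.1 Proof of Lemma 1

Assume inductively that $\mathbf x>0$ and $\mathbf u\in[-R,B]^n$. Every non-leader mass is then at most $X$, and $x_\ell\ge m-(n-1)X\ge1$. Standing Assumption 3 gives $\epsilon\sum_{j\sim i}\theta_{ij}\le1/2$, and it limits the outflow from $i$ in one step to $x_i/2$. Thus the masses stay positive. For every non-leader,

$$u_i[k+1]=u_i+\epsilon\sum_{j\sim i}\theta_{ij}(u_j-u_i)$$

is a convex combination of current errors, while $u_\ell=0$. This proves the monotonicity claims and closes the induction.

Let $\mathbf L$ be the Laplacian with weights $\theta_{ij}$. Gershgorin's theorem gives $0\preceq\epsilon\mathbf L\preceq\mathbf I$, so

$$\|\mathbf u-\epsilon\mathbf L\mathbf u\|^2\le\|\mathbf u\|^2-\epsilon\mathbf u^\top\mathbf L\mathbf u .$$

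The next error is $\mathbf u-\epsilon\mathbf L\mathbf u$, with the leader's coordinate replaced by zero if there is a leader. This proves (2). The argument does not use the identity $m=\sum_i a_i$. ■

### A.2 Proof of Proposition 1

Let $v_i=\max(u_i,-1/2)$, and let $\bar v$ be the mean of $\mathbf v$. Consider a link with $u_i>u_j$. If $u_i\ge-1/2$, then $\theta_{ij}\ge\underline\phi/2$. Otherwise $v_i=v_j$. Hence

$$Q\ge\frac{\underline\phi}2\sum_{\{i,j\}\in\mathcal E}(v_i-v_j)^2\ge\frac{\underline\phi\lambda_2}2\|\mathbf v-\bar v\mathbf 1\|^2 .$$

Since $\sum_i u_i=0$ and $u_i\ge-R$, we have $(\mathbf v-\bar v\mathbf 1)^\top\mathbf u=\mathbf v^\top\mathbf u\ge\|\mathbf u\|^2/(2R)$. Cauchy–Schwarz gives $\|\mathbf v-\bar v\mathbf 1\|\ge\|\mathbf u\|/(2R)$, and (2) finishes the proof. ■

### A.3 Proof of Lemma 2

Write $x_i[k+1]=x_i[k](1+\epsilon g_i)$, where $g_i=x_i^{-1}\sum_{j\sim i}\theta_{ij}(u_j-u_i)$. On each link meeting the barrier,

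$$\theta_{ij}\le\bar\phi\min(x_i,x_j). \tag{4}$$

In particular, $|g_i|\le\Gamma$ on the barrier. Let $\omega>0$ be the minimum of $\phi$ on $\mathcal K\cap\{x_j\ge\beta\}$, and set

$$\alpha=\frac{\omega\beta}3,\qquad\sigma=\frac{\alpha\beta}{6\Gamma},\qquad\tau=\frac1{\Gamma+\alpha},\qquad\mu=\frac{\Gamma+2\alpha}{\Gamma+\alpha},\qquad T_h=\tau\mu^{h-1}.$$

Then $\alpha\le\Gamma$, $\sigma\le\beta$, $3d\bar\phi\sigma\le\alpha$, and $\epsilon\le1/\alpha$.

Count time from $k_0$. We prove by induction on $k$ that, for all $h\ge1$ with $t_k\le T_h$,

$$x_i[k]\le3\sigma e^{-\alpha t_k}\quad\text{for gates of depth }h, \tag{5}$$

$$\beta\le x_i[k]\le R-1-\beta\quad\text{for basins of depth }h. \tag{6}$$

Assume that these statements hold at all steps $s<k$.

*Gates.* If $i$ has depth one, then $x_i[k]\le\sigma e^{\Gamma t_k}$. This gives (5), since $(\Gamma+\alpha)t_k\le1$.

If $i$ has depth $h\ge2$, its neighbors have depth at least $h-1$. They therefore satisfy (5) or (6) at each step $s<k$ with $t_s\le T_{h-1}$. At such a step, a neighboring basin $j$ has $u_j\le-1-\beta\le u_i-\beta$ and $\theta_{ij}\ge\omega x_i$, so it contributes at most $-3\alpha$ to $g_i$. A neighboring gate contributes at most $3\bar\phi\sigma$. There is at least one neighboring basin, so $g_i\le-2\alpha$.

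These steps have total duration at least $\min(t_k,T_{h-1})\ge t_k/\mu$. At the other steps, $g_i\le\Gamma$. Therefore

$$\log\frac{x_i[k]}\sigma\le\Gamma t_k-(\Gamma+2\alpha)\frac{t_k}\mu=-\alpha t_k,$$

which proves (5).

*Basins.* A basin of depth $h$ is adjacent only to basins of depth $h$ and to gates of depth at least $h$. Between basins, $u_j-u_i=x_j-x_i$. At a step $s<k$, its new mass is thus a convex combination of the masses of the depth-$h$ basins, plus its exchange with gates. By (4) and (5), that exchange has absolute value at most $3\epsilon\Gamma\sigma e^{-\alpha t_s}$. By (3), these bounds sum to at most $6\Gamma\sigma/\alpha=\beta$. This proves (6).

Finally, (6) implies $u_i\le-1$. Since $\min_i u_i$ is non-decreasing, it is also at most $-1$ before step $k_0$. Hence $T>T_h$. ■

### A.4 Proof of Theorem 1 and Remark 1

Take $\beta=\min\{1,R-1\}/4$ in Lemma 2, and put $b=\sigma$ and $r=\lfloor(D-1)/2\rfloor$. The balls of radius $r$ about two nodes at distance $D$ are disjoint. One of them, say $\mathcal S$ with center $o$, has at most $n/2$ nodes.

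Choose as basins a maximal independent subset of $\mathcal S$ containing $o$, and make the rest of $\mathcal S$ gates. By maximality, this is a barrier. Start basins at $2\beta$ and gates at $\sigma$. Give each node outside $\mathcal S$ the target $1$ and the initial mass

$$1+\frac1{n-|\mathcal S|}\sum_{i\in\mathcal S}(a_i-x_i[0])\in[1,R+1].$$

The total mass is then $\sum_i a_i$.

The last $r+1$ nodes of any path from outside $\mathcal S$ to $o$ lie in $\mathcal S$, and no two consecutive ones are basins. Thus $o$ has depth at least $\lfloor(r+1)/2\rfloor\ge\lfloor D/4\rfloor$. Lemma 2 gives $T>\tau\mu^{D/4-2}$, which proves the theorem.

For weights in $[\underline w,1]$, replace $\omega$ by $\underline w\omega$. Every estimate remains valid.

For larger steps, the hypothesis in Remark 1 supplies the bounds on masses and errors. No two basins are adjacent, so the proof of (5) and (6) needs only $\epsilon\le1/\alpha$. If $D\ge8$, some gate has depth at least two, and it has $g_i[0]\le-2\alpha$. Its positivity at step one forces $\epsilon<1/(2\alpha)$. At least $2\alpha\tau\mu^{D/4-2}$ iterations are therefore needed. ■

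### A.5 Proof of Lemma 3

We have $u_i\le\eta-1$ and $x_j\ge1+u_j$. The given neighbor thus contributes at least $(1+\nu-\eta)(1+\nu-2\eta)$ to $g_i$. Any other non-leader neighbor, of mass $y$, contributes at least

$$y(y-R+1-\eta)\ge-(R-1+\eta)^2/4 .$$

A neighboring leader contributes a positive amount. Hence

$$g_i\ge(1+\nu-\eta)(1+\nu-2\eta)-\frac{d-1}4(R-1+\eta)^2 .$$

The right side is positive at $\eta=0$, and therefore for small $\eta>0$. ■

### A.6 Proof of Theorem 2

*Statements 1 and 2.* Take $\nu,\eta,\gamma$ as in Lemma 3. Let $K\le\infty$ be the first step at which $\|\mathbf u\|_\infty\le1/2$ or $\max_i u_i<\nu$. Call a step *quiet* if $Q\le\eta^4/(16n)$. By (2), the other steps have total duration at most $16nE/\eta^4$.

Let $k<K$ be quiet, and let $z$ maximize $u_i[k]$, so that $x_z[k]\ge1$. Let $\mathcal H$ be the component of $z$ in the subgraph induced by the nodes with $x_i[k]>\eta/2$. Its links have $\theta_{ij}\ge\eta^2/4$. Cauchy–Schwarz along a path gives

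$$|u_j[k]-u_z[k]|\le\sqrt{4nQ[k]/\eta^2}\le\eta/2\qquad(j\in\mathcal H).$$

Since $\sum_i u_i=0$ and $k<K$, it follows that $\mathcal H\ne\mathcal V$. The set $\partial\mathcal H$ of outside neighbors of $\mathcal H$ is therefore nonempty. At step $k$, we have $x_i\le\eta/2$ on $\partial\mathcal H$ and $u_j\ge\nu-\eta/2$ on $\mathcal H$.

Keep these sets fixed. Let $k'>k$ be the first step at which

$$\max_{i\in\partial\mathcal H}x_i>\eta\qquad\text{or}\qquad\min_{j\in\mathcal H}u_j<\nu-\eta. \tag{7}$$

We bound the length of the waiting period $[k,k')$ and the progress made during it.

*Length.* Throughout the period, Lemma 3 gives $g_i\ge\gamma$ on $\partial\mathcal H$. Each $\log x_i$ there increases by at least $\epsilon\gamma/2$ per step. Also, $x_i[k]\ge be^{-2\Gamma t_k}$, because $|g_i|\le\Gamma$ at all steps. Thus $k'$ is finite, and $t_{k'}-t_k\le\epsilon+(2/\gamma)(2\Gamma t_k+\log(1/b))$. Consequently,

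$$1+t_{k'}\le A(1+t_k),\qquad A=2+\frac{4\Gamma+2\log(1/b)}\gamma. \tag{8}$$

*Progress.* During the period, each link from $j\in\mathcal H$ to $i\in\partial\mathcal H$ has $x_j\ge3/4$ and $u_j-u_i\ge1-2\eta\ge1/2$. Mass therefore crosses these links only outward. If $F$ is the total mass that crosses them, then

$$\sum_{s=k}^{k'-1}\epsilon Q[s]\ge\frac F2,\qquad F\ge\frac38\sum_{s=k}^{k'-1}\epsilon x_i[s]\quad(i\in\partial\mathcal H).$$

In the first case of (7), some $x_i$ has increased by more than $\eta/2$. Since $g_i\le\Gamma$, this gives $F\ge3\eta/(16\Gamma)$. In the second case, $\min_{\mathcal H}u_j$ has fallen by more than $\eta/2$. Exchanges inside $\mathcal H$ only form convex combinations of errors, so $F\ge\eta/2$. In both cases,

$$\sum_{s=k}^{k'-1}\epsilon Q[s]\ge\frac\eta{12\Gamma}. \tag{9}$$

Starting at step zero, advance by one step when the current step is not quiet, and by a waiting period when it is. Stop upon reaching or passing $K$. By (2) and (9), at most $12\Gamma E/\eta$ waiting periods occur. Hence $K$ is finite, and (8) gives

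$$1+t_K\le\left(1+\frac{16nE}{\eta^4}\right)A^{12\Gamma E/\eta}.$$

If $R<R_d$, take $\nu=0$. The alternative $\max_i u_i<0$ is impossible, so $t_K=T$, and statement 2 follows.

Whenever $T$ is finite, all later masses are at least $1/2$. Then $Q\ge\lambda_2\|\mathbf u\|^2/4$, and (2) gives $\mathbf u\to\mathbf 0$. If $R=R_d$, every $\nu>0$ is permitted. Were $T$ infinite, $\max_i u_i$ would fall below every $\nu>0$. Since the errors sum to zero, they would all tend to zero, a contradiction. This proves statement 1.

*Statement 3.* Join a node $0$ to $d-1$ leaves and to one end of a path with $n-d$ nodes. Give the $d-1$ leaves target $R$, and all other nodes target $1$. Put

$$r=\frac{R-1}2,\qquad\nu=\frac{1+(d-1)(R-r)}{n-d}.$$

Let $\hat{\mathbf x}$ equal $0$ at node $0$, $r$ at the $d-1$ leaves, and $1+\nu$ on the path. Its total mass is $\sum_i a_i$, and

$$g_0(\hat{\mathbf x})=(1+\nu)^2-(d-1)r^2 .$$

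For large $n$, this is negative and $\nu\le1/2$. Choose $\alpha\in(0,\Gamma]$ and $\delta\in(0,1/4]$ so that $g_0\le-\alpha$ whenever $\|\mathbf x-\hat{\mathbf x}\|_\infty\le2\delta$. Start at any interior state with $\|\mathbf x[0]-\hat{\mathbf x}\|_\infty<\alpha\delta/(2\Gamma)$. Its masses are at most $R+1\le B$.

As long as the preceding iterates are within $2\delta$ of $\hat{\mathbf x}$, we have $x_0[k]\le x_0[0]e^{-\alpha t_k}$. On the path, both $\mathbf a$ and $\hat{\mathbf x}$ are constant, so exchanges there form convex combinations of the deviations $x_i-\hat x_i$. Thus $\max_{i\ne0}|x_i-\hat x_i|$ increases by at most $\epsilon\Gamma x_0[k]$ at step $k$. By (3), its total increase is at most $2\Gamma x_0[0]/\alpha<\delta$. By induction, the trajectory stays within $2\delta$ of $\hat{\mathbf x}$ forever, and $x_0[k]\to0$. ■

### A.7 Proof of Theorem 3

*Statement 1.* Take $\eta,\gamma$ from Lemma 3 with $\nu=0$, and fix a shortest-path tree rooted at $\ell$. Put

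$$q=\frac\gamma{16d\Gamma},\qquad w_i=q^{\operatorname{dist}(i,\ell)},\qquad\Psi=\sum_{i\ne\ell}w_i\log x_i .$$

The proper descendants of $i$ have total weight at most $w_i\sum_{s\ge1}(dq)^s\le\gamma w_i/(8\Gamma)$. In particular, the followers have total weight at most one. Hence $\Psi[0]\ge\log b$, and $\Psi\le\log X$ at all steps. Since $|g_i|\le dXm$, no step decreases $\Psi$ by more than $2\epsilon dXm$.

Call a node *depleted* if $x_i\le\eta$. In this proof, call a step *quiet* if

$$Q\le\delta:=\min\left\{\frac{\eta^4}D,\ \frac{\eta\gamma^2q^{2D}}{256m}\right\}.$$

Consider a quiet step before time $T$. If the tree path from $\ell$ to $j$ has no depleted node, then $|u_j|\le\sqrt{D\delta}/\eta\le\eta$. As $\|\mathbf u\|_\infty>1/2$, some node is depleted.

Every depleted node has $g_i\ge-\Gamma$, since a neighboring leader contributes positively. If a depleted node $i$ has no depleted ancestor, its parent has error at least $-\eta$, so $g_i\ge\gamma$. Such a node and its depleted descendants together increase $\Psi$ by at least

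$$\epsilon w_i\left(\frac\gamma2-2\Gamma\cdot\frac\gamma{8\Gamma}\right)\ge\frac{\epsilon\gamma q^D}4 .$$

These groups partition the depleted nodes. For any other follower, Cauchy–Schwarz gives

$$|g_i|\le\sqrt{mQ/x_i}\le\sqrt{m\delta/\eta}\le\gamma q^D/16 .$$

Together, those followers decrease $\Psi$ by at most $\epsilon\gamma q^D/8$. Each quiet step before time $T$ therefore increases $\Psi$ by at least $\epsilon\gamma q^D/8$.

By (2), the other steps have total duration at most $E/\delta$. It follows that

$$T\le\frac E\delta+\frac8{\gamma q^D}\left(\log\frac Xb+\frac{2dXmE}\delta\right).$$

Since $E\le d^{D+1}X^2$ and $1/\delta\le me^{O(D)}$, statement 1 follows.

*Statement 2.* Let $o$ be a node farthest from $\ell$, at distance $r\ge D/2$. Let $\mathcal S$ consist of the nodes at distance at least two from $\ell$. Choose its basins, gates, and initial masses as in Appendix A.4. Start the remaining followers at their target $1$.

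The last $r-1$ nodes of any path from outside $\mathcal S$ to $o$ lie in $\mathcal S$. Hence $o$ has depth at least $\lfloor(D-2)/4\rfloor$, and Lemma 2 applies. The final assertion of the theorem follows from $n\le d^{D+1}$. ■

### A.8 Proof of Theorem 4

Let $\bar a=m/n\ge1$. By Lemma 1, $u_i\ge\bar a-R$ at every step. If $R<2$, then $x_i\ge2-R$. Thus $Q\ge(2-R)^2\lambda_2\|\mathbf u\|^2$, which gives statement 1.

Now let $R>2$. Choose an integer $r\ge2$ and $\zeta>0$ with $M:=(1+\zeta)(1+1/r)<R-1$. Apply Lemma 2 with $d=2$ and $\beta=\min\{1,R-1-M\}/4$. On an initial segment of the path, place

$$N=\left\lfloor\frac{\zeta n}{(R-1)(r+1)}\right\rfloor$$

consecutive blocks, each consisting of one gate followed by $r$ basins. Give the other nodes target $1$. Then $\bar a\le1+\zeta$. We show that most blocks meet the hypothesis of Lemma 2 after a bounded time.

*A periodic solution.* Run (1) on a ring with one gate and $r$ basins, starting every mass at $\bar a$. Call this trajectory $\mathbf y$. The proof of Lemma 1 applies to it, so its basin masses never fall below $\bar a\ge1$.

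Put $\delta=\min\{\beta^2/r,4\beta^2\sigma\}$ and $t^*=(r+1)X^2/\delta$. By (2), the ring has $Q\le\delta$ at some step $k_0$ with $t_{k_0}\le t^*$. At that step, the basin masses differ by at most $\sqrt{r\delta}\le\beta$, and their mean is at most $M$. They therefore lie in $[1,R-1-3\beta]$. The gate's error exceeds each basin's error by at least $3\beta$, so its mass is at most $\delta/(9\beta^2)\le\sigma/2$.

*Comparison with the path.* Extend $\mathbf y$ periodically along the segment. Let $e_s[k]$ be the largest value of $|x_i[k]-y_i[k]|$ among nodes of the segment at distance at least $s$ from both of its ends. Then $e_0[k]\le X$ and $e_s[0]=0$.

At an inner node, both trajectories follow the same update. The sum in (1) is a polynomial in three masses, with a Lipschitz constant $\Lambda=\Lambda(R,X)$ on $[0,X]^3$ in the maximum norm. Hence $e_s[k+1]\le e_s[k]+\epsilon\Lambda e_{s-1}[k]$ for $s\ge1$. Induction gives

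$$e_s[k_0]\le X\binom{k_0}s(\epsilon\Lambda)^s\le X\frac{(\Lambda t^*)^s}{s!}.$$

Choose $s\ge1$, independently of $n$ and $\epsilon$, so that this is at most $\sigma/2$.

Discard the first and last $s$ blocks. The remaining blocks form a barrier that satisfies the hypothesis of Lemma 2 at step $k_0$. A middle basin has depth at least $\lfloor N/2\rfloor-s=\Omega(n)$, which proves statement 2. ■

### A.9 Proof of Proposition 2

The proof of statement 1 of Theorem 3 holds for every $b$, so $T<\infty$. By Lemma 1, $\mathbf u\le\mathbf 0$ at every step. Put $T_h=\frac14(3/2)^{h-1}$. We prove by induction on $k$ that, for $1\le h\le N$ and $t_k\le T_h$,

$$x_{2h}[k]\le0.08e^{-t_k/5},\qquad0.5\le x_{2h+1}[k]\le1.4 .$$

Any neighbor of $2h$ contributes at most $2.9$ to $g_{2h}$. A neighbor with mass $y\in[0.5,1.4]$ contributes at most $y(y-1.9)\le-0.7$. At steps $s<k$, we thus have $g_{2h}\le2.2$. This improves to $g_{2h}\le-1.4$ when $h\ge2$ and $t_s\le T_{h-1}$.

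For $h=1$, the first bound follows from $e^{2.4/4}<2$. For $h\ge2$, it follows from

$$\log\frac{x_{2h}[k]}{0.04}\le\left(-1.4\cdot\frac23+2.2\cdot\frac13\right)t_k=-\frac{t_k}5 .$$

If node $2h+1$ has mass $y$ and a neighbor has mass $z\le0.08$, the inflow rate from that neighbor is $zy(1.9+z-y)\in[0,z]$. By (3), the total inflow is at most $2\cdot0.08(5+\epsilon)<0.9$. This completes the induction.

The last follower therefore has error at most $-1.5$ whenever $t_k\le T_N$, so $T>T_N$. ■

## References

[1] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[2] P. Bansode, A. Deshpande, and N. Singh. A graph-theoretic analysis of distributed replicator dynamic. arXiv:1806.07369, 2018.

[3] J. Barreiro-Gomez, G. Obando, and N. Quijano. Distributed population dynamics: Optimization and control applications. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 47(2):304–314, 2017.

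[4] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems*, 2017.

[5] J. Hofbauer and K. Sigmund. *Evolutionary games and population dynamics*. Cambridge University Press, 1998.

[6] N. Mandal and P. Tallapragada. Dynamics of a stratified population of optimum seeking agents on a network, Parts I and II. arXiv:2012.12599 and arXiv:2012.12604, 2020.

[7] J. Martinez-Piazuelo, G. Diaz-Garcia, N. Quijano, and L. F. Giraldo. Discrete-time distributed population dynamics for optimization and control. Preprint. All numbering and statements cited here refer to the preprint version.

[8] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas, and S. Lasaulce. Distributed learning policies for power allocation in multiple access channels. arXiv:1103.3541, 2011.

[9] A. Pantoja, N. Quijano, and K. M. Passino. Dispatch of distributed generators using a local replicator equation. In *Proceedings of the 50th IEEE Conference on Decision and Control and European Control Conference*, pages 7494–7499, 2011.

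[10] W. H. Sandholm. *Population games and evolutionary dynamics*. MIT Press, 2010.

[11] L. Xiao and S. Boyd. Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3):469–488, 2006.
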